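\documentclass[letterpaper,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eb}{E_{\mathrm{band}}}
\newcommand{\Eo}{E_{\mathrm{ord}}}

\begin{document}

\title{The Least Amplification Caused by Damping a Forced Oscillation: Sharp Rates in Bandwidth and Controller Order}
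\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A causal controller that lowers a forced oscillation at every node at one frequency can still amplify oscillations at other frequencies. This paper determines the rate at which that amplification can be made small. The setting is a connected swing network with positive inertia and damping and one actuator away from the source. At the design frequency, some injection is assumed to reduce all nodal amplitudes and to meet a prescribed attenuation strictly. Let $\Delta<\pi$ be the phase spread of the normalized nodal responses there. Among all stable, causal, linear time-invariant controllers that hold the attenuation over a band of half-width $B$, the least relative amplification is of exact order $B^{1-\Delta/\pi}$ as $B\to0$. If $\Delta>0$ and the controller has order at most $m$, the least amplification is $\tan^m(\Delta/4)$ up to a factor $O(m^2)$, even when attenuation is required at the design frequency alone. A fractional-order resonant filter and a cascade of first-order sections attain these rates. For network-wide attenuation at all but finitely many design frequencies, the same exponents hold with several actuators and arbitrary rational plant models, provided that Pareto improvement is strictly infeasible at some other frequency.
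\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{F}{orced} oscillations are driven by a persistent periodic input and can spread across a whole interconnection~\cite{nerc2017}. The lasting remedy is to remove their source. Until that is done, controllable power injections can lower the response. Trudnowski and Guttromson~\cite{trudnowski2020} used feedback tuned to the forcing frequency for this purpose, and Zhu \emph{et al.}~\cite{zhu2021} modulated the active power of battery storage. An operator who installs such a controller needs to know how much it can worsen oscillations at other buses and frequencies.

Wang \emph{et al.}~\cite{wang2026} posed this question in terms of Pareto improvement, which asks that some nodal amplitude fall and that none rise. With one actuator and a fixed frequency, they showed that feasibility depends on whether the normalized nodal responses fit in an open half-plane. They also proved that, in every swing network, improvement is infeasible at one frequency at least. They left open the study of bounded amplitude increases, reactive-power channels, and general converter dynamics. A related geometry appears in vibration control. Daley and Wang~\cite{daley2008} described simultaneous local and remote attenuation by intersecting circles, and Ubaid \emph{et al.}~\cite{ubaid2016} developed stable broadband designs from that description.

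The cost of causality is usually measured by a waterbed integral~\cite{bode1945}. Freudenberg \emph{et al.}~\cite{freudenberg2003} derived such relations for the ratio of controlled to uncontrolled disturbance responses. Pates and Yamamoto~\cite{pates2018} obtained a sensitivity integral for string networks, and Feng~\cite{feng2026} used one to bound the isolation of data-center oscillations. These relations balance an area of attenuation against an area of amplification. On a fixed frequency range, they give a cost proportional to the width of the attenuated band. This suggests that a narrow controller, tuned to a frequency that passes the half-plane test, is nearly harmless.

We show that the true cost is of a larger order whenever the nodal phases differ. The harmless injections then form a convex set with a corner at the origin. A controller has to approach this corner as the frequency leaves the band, and an analytic function that stays in the set can do so only slowly. The angle of the corner is $\pi-\Delta$, where $\Delta$ is the phase spread of the normalized responses. For one actuator, $2\pi-\Delta$ is the largest angular gap used in~\cite{wang2026} as a feasibility test, taken here over all nodes. The paper makes three contributions, each at a frequency where all amplitudes can be reduced and the prescribed attenuation can be met strictly.
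\begin{enumerate}
\item A bandwidth law is proved for every swing network with one actuator away from the source. The least amplification over a band of half-width $B\to0$ is $B^{1-\Delta/\pi}$ up to constant factors. In terms of power spectra under stationary Gaussian forcing, the lower bound also covers nonlinear and adaptive control.
\item An order law is proved in the same setting when $\Delta>0$. The least amplification decays geometrically in the controller order, with ratio exactly $\tan(\Delta/4)$. The proof rests on a sharp inequality for rational functions with values in a sector.
\item Both exponents are established for network-wide attenuation with several actuators and arbitrary rational dynamics. This requires strict infeasibility at some other frequency, or an adjacency and minimum-phase condition in swing networks. Finitely many design frequencies are excluded.
\end{enumerate}

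Several of the tools have a long history. Conformal maps and the hyperbolic metric were used to derive control limitations by Khargonekar and Tannenbaum~\cite{khargonekar1985}. Constant-phase characteristics go back to Bode~\cite{bode1945}, and their approximation by cascaded sections is standard~\cite{oustaloup2000}. Here such filters are shown to be rate-optimal, with a fractional order that the network dictates.

Section~\ref{sec:model} defines the model and the amplification criterion. Section~\ref{sec:construct} constructs the controllers, and Section~\ref{sec:single} proves the matching lower bounds for one actuator. Section~\ref{sec:multi} treats several actuators and general dynamics. Section~\ref{sec:case} works out an example, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss and summarize the results.

\section{Model and Amplification Criterion}\label{sec:model}

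\subsection{Grid Model and Frequency Response}
We use the model of~\cite{wang2026}. The Kron-reduced network has a set $\V$ of $n\geq2$ dynamic nodes. Its Laplacian $L$ belongs to a connected graph with edge weights $w_{il}>0$, and $M$ and $D$ are positive diagonal matrices. The source $q$ acts at node $s$. The input $u$ acts on a set $\K\subseteq\V\setminus\{s\}$ of $k\geq1$ nodes:
\begin{equation}\label{eq:swing}
 M\ddot\theta+D\dot\theta+L\theta=e_sq+\sum_{c\in\K}e_cu_c.
\end{equation}
The angle of an eliminated bus is a fixed weighted average of the dynamic angles. The set $\N$ contains all nodes, both dynamic and eliminated.

Let $Q(p)=Mp^2+Dp+L$, and write the entries of $H=Q^{-1}$ as $h_{il}=N_{il}/\det Q$. We need the following facts from~\cite[Lemmas 1 and 2]{wang2026}.
\begin{itemize}
\item $H$ is symmetric, and $\Ima H(\jj\omega)\prec0$ for $\omega>0$.
\item $N_{ii}$ has degree $2(n-1)$, and its roots lie in the open left half-plane.
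\item $N_{il}$ has degree $2(n-\ell-1)$ when $i$ and $l$ are at graph distance $\ell$.
\item All $N_{il}$ have positive leading coefficients and a common positive value at $p=0$.
\end{itemize}

For $i\in\N$, let $a_i(p)$ be the transfer function from $q$ to the angle at $i$. It is not identically zero, by the last fact. Let the row $b_i(p)$ be the transfer function from $u$. The normalized responses are
\begin{equation}
 r_i(p)=b_i(p)/a_i(p).
\end{equation}
The definitions below use only that the $r_i$ are finitely many real rational rows of length $k$.

\subsection{Causal Controllers and Their Amplification}
A stable linear time-invariant control scheme determines a transfer function $V$ from $q$ to $u$, whatever its sensors. We call $V$ \emph{admissible} if its $k$ entries are bounded and analytic in $\Rea p>0$ and $V(\bar p)=\overline{V(p)}$. This allows delays, infinite order, and direct measurement of the source. Values on the imaginary axis are understood almost everywhere. The \emph{order} of a rational $V$ is the degree of the least common denominator of its entries.

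The ratio of the controlled to the uncontrolled response at node $i$ is
\begin{equation}
 S_i=1+r_iV.
\end{equation}
It is the same for angles and for frequency deviations.

\begin{definition}[Least amplification]\label{def:cost}
The amplification of an admissible $V$ is the least $\eps(V)\in[0,\infty]$ such that
\begin{equation}\label{eq:harm}
 |S_i(\jj\omega)|\leq1+\eps(V)\quad\text{for all }i\in\N,\ \omega\in\mathbb R.
\end{equation}
Fix a frequency $\omega_0>0$, a level $\rho\in(0,1)$, and a nonempty target set $\T\subseteq\N$.
\begin{enumerate}
\item $\Eb(B)$ is the infimum of $\eps(V)$ over admissible $V$ with $|S_i(\jj\omega)|\leq\rho$ for $i\in\T$ and $|\omega-\omega_0|\leq B$.
\item $\Eo(m)$ is the infimum of $\eps(V)$ over admissible rational $V$ of order at most $m$ with $|S_i(\jj\omega_0)|\leq\rho$ for $i\in\T$.
\end{enumerate}
\end{definition}

The half-width $B$ accounts for uncertainty in the forcing frequency or for its spectral width. The quantity $\Eo$ applies even if that frequency is known exactly.

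\subsection{Phase Spread at a Prescribed Frequency}
We consider frequencies at which the phasor analysis of~\cite{wang2026} gives a favorable answer.

\begin{assumption}\label{as:feasible}
Every $a_i$ and $b_i$ is finite at $\jj\omega_0$, and $a_i(\jj\omega_0)\neq0$. With $r_i^0=r_i(\jj\omega_0)$, some $U_0\in\C^k$ satisfies $|1+r_i^0U_0|<1$ for all $i\in\N$ and $|1+r_i^0U_0|<\rho$ for all $i\in\T$.
\end{assumption}

\begin{definition}[Phase spread]\label{def:spread}
For each $U\in\C^k$ with all $r_i^0U\neq0$, take the shortest arc containing the phases of $r_i^0U$, $i\in\N$. The phase spread $\Delta$ is the infimum of the lengths of these arcs.
\end{definition}

Assumption~\ref{as:feasible} gives $\Rea(r_i^0U_0)<0$ for every $i$, so $\Delta<\pi$. For $k=1$, the length does not depend on $U$, and $\Delta=2\pi-g$, where $g$ is the largest gap between the phases of the $r_i^0$. Define
\begin{equation}\label{eq:params}
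 \beta=1-\frac\Delta\pi,\qquad \alpha=\frac{\beta\pi}{2},\qquad
 \Lambda(\alpha)=\frac{1+\sin\alpha}{1-\sin\alpha}.
\end{equation}
For $\Delta>0$, the identity $\sin\alpha=\cos(\Delta/2)$ gives $\Lambda(\alpha)=\cot^2(\Delta/4)$.

We call $\omega_0$ \emph{regular} if every subset of the rows $r_i$ has the same rank at $\jj\omega_0$ as it has over the rational functions. Only finitely many frequencies are not regular. For $k=1$, Assumption~\ref{as:feasible} implies regularity.

Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line. They depend on the plant and the fixed design data. They do not depend on $V$, $\eps$, $B$, $m$, or the radius $R$ used below.

\section{Controller Construction at a Prescribed Frequency}\label{sec:construct}

This section gives the upper bounds. It applies to any number of actuators and does not use the swing structure.

\begin{proposition}[Achievable amplification]\label{prop:upper}
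Let Assumption~\ref{as:feasible} hold. Suppose that for some $U_*$ the numbers $r_i^0U_*$ are nonzero, with phases in an arc of length $\Delta'<\pi$. Then $\Eb(B)\leq CB^{1-\Delta'/\pi}$ for all small $B$. If $\Delta'>0$, then also $\Eo(m)\leq C\tan^m(\Delta'/4)$ for all large $m$.
\end{proposition}

\begin{IEEEproof}
Define $\beta'$ and $\alpha'$ from $\Delta'$ as in~\eqref{eq:params}. Rotate and shrink $U_*$ so that $v_i=-r_i^0U_*$ satisfies $|\arg v_i|\leq\Delta'/2$ and $\Rea(1/v_i)\geq1$. We first design a prototype in a variable $\zeta$ for the constant rows $r_i^0$, and then shift it to $\omega_0$.

\emph{Step 1: A harmless prototype.} Let $Z$ be analytic on $\Rea\zeta\geq0$, with
\begin{equation}\label{eq:Z}
 Z(0)=1,\qquad|\arg Z|\leq\alpha',\qquad Z=O(1+|\zeta|).
\end{equation}
Set $\phi=1/(1+Z)$, so that $|\phi|\leq1$. Since $\alpha'+\Delta'/2=\pi/2$, we have $\Rea(Z/v_i)\geq0$. Therefore
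\begin{equation}\label{eq:margin}
 1-|1-v_i\phi|^2=|v_i\phi|^2\Bigl(2\Rea\frac{1+Z}{v_i}-1\Bigr)\geq|v_i\phi|^2.
\end{equation}
Thus $U_*\phi$ takes values in the open convex set
\[
 \Omega=\{U\in\C^k:|1+r_i^0U|<1\text{ for all }i\in\N\}.
\]

\emph{Step 2: Reaching $U_0$.} The segment from $U_*/2$ to $U_0$ is a compact subset of $\Omega$. Hence there is an integer $J$, independent of $Z$, such that $U+(U_0-U_*/2)x\in\Omega$ whenever $|U-U_*/2|\leq1/J$ and $x\in\C$ is within $2/J$ of $[0,1]$. Let
\begin{equation}
 \psi(\zeta)=\frac1J\sum_{l=1}^J(1+\zeta/\tau^l)^{-2}.
\end{equation}
For large $\tau$ and any real $y$, all but at most one of the numbers $(1+\jj y/\tau^l)^{-2}$ lie within $1/J$ of $0$ or $1$. Each has modulus at most one. So $\psi(\jj y)$ is within $2/J$ of $[0,1]$. Fix such a $\tau$, and define
\begin{equation}\label{eq:Psi}
 \Psi(\zeta)=U_*\phi(\zeta)+(U_0-U_*/2)\psi(\gamma\zeta),\qquad\gamma>0.
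\end{equation}
Then $\Psi(0)=U_0$.

Choose $y_1>0$ such that $|U_*\phi(\jj y)-U_*/2|\leq1/J$ for $|y|\leq y_1$. On this interval, $\Psi(\jj y)\in\Omega$ for every $\gamma$. For $|y|\geq y_1$, \eqref{eq:Z} and~\eqref{eq:margin} bound $1-|1-v_i\phi(\jj y)|$ below by a positive multiple of $y^{-2}$, whereas $\psi(\jj\gamma y)=O(\gamma^{-2}y^{-2})$. A large $\gamma$ therefore gives $\Psi(\jj y)\in\Omega$ for every real $y$.

\emph{Step 3: Shifting to $\omega_0$.} Let $d(p)$ be the least common denominator of the $r_i$, so that $d(\jj\omega_0)\neq0$. Let $\chi$ be $d$ times a real linear polynomial, divided by a high power of $1+p$. We can arrange that $\chi$ is strictly proper, $\chi(\jj\omega_0)=1$, and each $r_i\chi$ is bounded on the imaginary axis. With $\Psi^\dagger(\zeta)=\overline{\Psi(\bar\zeta)}$ and $\delta>0$, the controller
\begin{equation}\label{eq:V}
 V(p)=\chi(p)\Bigl[\Psi\Bigl(\frac{p-\jj\omega_0}{\delta}\Bigr)
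 +\Psi^\dagger\Bigl(\frac{p+\jj\omega_0}{\delta}\Bigr)\Bigr]
\end{equation}
is admissible.

Suppose that $|y|^t|\Psi(\jj y)|$ is bounded for some $t\in(0,1]$. For $\omega\geq0$, the second term of~\eqref{eq:V} contributes $O(\delta^t)$ to $S_i$. In the first term, $r_i\chi-r_i^0=O(\min\{1,|\omega-\omega_0|\})$ and $\Psi=O(\delta^t|\omega-\omega_0|^{-t})$. Uniformly in $\omega\geq0$, it follows that
\begin{equation}\label{eq:frozen}
 S_i(\jj\omega)=1+r_i^0\Psi\Bigl(\jj\frac{\omega-\omega_0}{\delta}\Bigr)+O(\delta^t).
\end{equation}
Negative frequencies follow by conjugation.

\emph{Step 4: The bandwidth bound.} Take
\begin{equation}\label{eq:frac}
 Z(\zeta)=(1+\zeta)^{\beta'}.
\end{equation}
Then \eqref{eq:frozen} holds with $t=\beta'$, so $\eps(V)\leq C\delta^{\beta'}$. By continuity, there is $y_0>0$ with $\max_{|y|\leq y_0}|1+r_i^0\Psi(\jj y)|<\rho$ for $i\in\T$. The choice $\delta=B/y_0$ meets the band requirement for all small $B$.

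\emph{Step 5: The order bound.} For a large integer $\nu$, let $h=2^{-1/\nu}\Lambda(\alpha')>1$, and take
\begin{equation}\label{eq:cascade}
 Z(\zeta)=\prod_{l=1}^{\nu}\frac{1+h\zeta/\tau_1^l}{1+\zeta/\tau_1^l}.
\end{equation}
On the imaginary axis, the phase of each factor has modulus at most $\arcsin\frac{h-1}{h+1}<\alpha'$. It tends to zero as $|\zeta|/\tau_1^l$ tends to zero or infinity. For large $\tau_1$, we thus have $|\arg Z|\leq\alpha'$ on the axis, and by the maximum principle also in the right half-plane. So~\eqref{eq:Z} holds.

Since $Z(\infty)=\Lambda(\alpha')^\nu/2$, we have $|\Psi(\infty)|\leq C\Lambda(\alpha')^{-\nu}$. Replace $\Psi$ by $\Psi/(1+\zeta/\tau_2)$. For large $\tau_2$, this changes $\Psi$ by at most $2|\Psi(\infty)|$ on the axis and keeps $\Psi(0)=U_0$. Now \eqref{eq:frozen} holds with $t=1$. Taking $\delta$ small, depending on $\nu$, gives $\eps(V)\leq C\Lambda(\alpha')^{-\nu}$ and $|S_i(\jj\omega_0)|\leq\rho$ on $\T$. The order of $V$ is at most $2(\nu+2J+1)$ plus the order of $\chi$. Since $\Lambda(\alpha')^{-\nu}=\tan^{2\nu}(\Delta'/4)$, the claim follows.
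\end{IEEEproof}

In a swing network, these controllers can be implemented from a frequency measurement at the source. Indeed, the functions $ph_{sl}$ are stable, and $ph_{ss}$ has relative degree one and no zeros in the closed right half-plane. The internal-model law $u=V(ph_{ss})^{-1}(\dot\theta_s-\sum_{c}ph_{sc}u_c)$ therefore has stable blocks and realizes $V$~\cite{morari1989}.

\section{The Unavoidable Cost of Single Actuation}\label{sec:single}

We now show that no controller improves on these rates.

\begin{theorem}[Bandwidth and order laws]\label{thm:main}
Consider any network~\eqref{eq:swing} with a single actuator $c\neq s$ and any nonempty target set. Let Assumption~\ref{as:feasible} hold. For all sufficiently small $B>0$,
\begin{equation}\label{eq:bandlaw}
 \kappa B^{1-\Delta/\pi}\leq\Eb(B)\leq CB^{1-\Delta/\pi}.
\end{equation}
If $\Delta>0$, then for all sufficiently large $m$,
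\begin{equation}\label{eq:orderlaw}
 \frac{\kappa}{m^2}\tan^m\frac\Delta4\leq\Eo(m)\leq C\tan^m\frac\Delta4.
\end{equation}
\end{theorem}

The rates depend on neither the attenuation level nor the target set. No minimum-phase or genericity assumption is made.

\subsection{Analytic Facts Used in the Proof}
Let $V$ be admissible, and let $\eps$ be any finite positive number with $\eps\geq\eps(V)$. Put $f_i=-r_iV=1-S_i$. On the imaginary axis,
\begin{equation}\label{eq:Ref}
 \Rea f_i\geq-\eps,\qquad
 \Rea f_i\geq1-\rho\ \text{ wherever }|S_i|\leq\rho.
\end{equation}
Define the half-disc
\[
 \D_R=\{p:\Rea p>0,\ |p-\jj\omega_0|<R\}.
\]
Its \emph{diameter} is the part of its boundary on the imaginary axis. All radii are taken small enough that the $r_i$ have no poles in the closure.

The first lemma shows that a controller with small amplification is small inside the right half-plane. It is the only step that uses the swing structure.

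\begin{lemma}[Interior bound]\label{lem:interior}
Under the hypotheses of Theorem~\ref{thm:main}, there is $R_0\in(0,1]$, independent of $V$ and $\eps$, such that
\begin{equation}\label{eq:interior}
 |V(p)|\leq C\eps/\Rea p\qquad\text{for }p\in\D_{R_0}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:interior}. The $f_i$ may have poles in the right half-plane, so the boundary inequalities~\eqref{eq:Ref} have to be carried inside by a local argument.

\begin{lemma}[Local minimum principle]\label{lem:minimum}
Let $0<R\leq1$, and let $f$ be bounded and analytic in $\D_{3R}$. Suppose that $|f(p)|\leq\eta/\Rea p$ there and that $\Rea f\geq-\eta$ on the diameter. Then $\Rea f\geq-9\eta/R$ in $\D_R$.
\end{lemma}

\begin{lemma}[Sector constraint]\label{lem:sector}
Let $k$ be arbitrary. Suppose that Assumption~\ref{as:feasible} and~\eqref{eq:interior} hold, $\omega_0$ is regular, and $\Delta>0$. There are a nonempty set $\J\subseteq\N$, real rational functions $\lambda_i$ with $0<\lambda_i(\jj\omega_0)<\infty$ for $i\in\J$, and constants $C_1,R_1>0$ with the following property. Let
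\begin{equation}\label{eq:FG}
 F=\sum_{i\in\J}\lambda_if_i,\qquad G_R=F+\frac{C_1\eps}{R},\qquad0<R\leq R_1.
\end{equation}
Then $G_R\neq0$ and $|\arg G_R|<\alpha+C_1R$ in $\D_R$. None of $\J$, $\lambda_i$, $C_1$, and $R_1$ depends on $V$ or $\eps$.
\end{lemma}

Appendix~\ref{app:sector} proves both lemmas. The last lemma limits how far a rational function can move inside a sector.

\begin{lemma}[Rational functions in a sector]\label{lem:rational}
Let $G$ be a rational function of degree at most $\nu$ with complex coefficients. Suppose that on a closed disc $G$ is finite and nonzero, with $|\arg G|<\vartheta<\pi/2$. Then any two boundary points $p_1,p_2$ of the disc satisfy
\begin{equation}\label{eq:rational}
 |G(p_1)|\leq\Lambda(\vartheta)^\nu|G(p_2)|.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:rational}. Cascades of the form~\eqref{eq:cascade}, with $h$ close to $\Lambda(\vartheta)$, show that the constant cannot be lowered.

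\subsection{Proof of Theorem~\ref{thm:main}}
\begin{IEEEproof}
The upper bounds are Proposition~\ref{prop:upper} with $\Delta'=\Delta$. For the lower bounds, write $p_\sigma=\jj\omega_0+\sigma$. It suffices to bound every $\eps>\eps(V)$ from below.

\emph{Step 1: The response is large near the band.} Let $V$ meet the band requirement, and let $i\in\T$. Lemmas~\ref{lem:interior} and~\ref{lem:minimum} give $\Rea f_i\geq-C\eps$ in $\D_{R_0/3}$. For small $B$, this holds on the circular arc of $\D_B$, while $\Rea f_i\geq1-\rho$ on its diameter. By scaling, the harmonic measure of that diameter seen from $p_{B/2}$ is an absolute constant. Hence
\begin{equation}\label{eq:large}
 \Rea f_i(p_{B/2})\geq\kappa-C\eps\qquad\text{for }i\in\T.
\end{equation}
Together with~\eqref{eq:interior}, this gives $\eps\geq\kappa B$ and settles the case $\Delta=0$.

Assume from now on that $\Delta>0$, and take $F$ from Lemma~\ref{lem:sector}. Then $F=AV$ with $A=-\sum_{\J}\lambda_ir_i$, and $\Rea(A(\jj\omega_0)U_0)>0$. Because $k=1$, this implies $|F|\geq\kappa|V|$ near $\jj\omega_0$. Therefore
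\begin{equation}\label{eq:Fband}
 |F(p_{B/2})|\geq\kappa-C\eps.
\end{equation}
Likewise, if $V$ is rational and meets the requirement at $\omega_0$, then \eqref{eq:Ref} gives
\begin{equation}\label{eq:Fpoint}
 |F(\jj\omega_0)|\geq\kappa.
\end{equation}

\emph{Step 2: The bandwidth bound.} With $z=p-\jj\omega_0$, the function $1/z-z/R^2$ maps $\D_R$ conformally onto the right half-plane. A power map does the same for the sector in Lemma~\ref{lem:sector}. The Schwarz--Pick lemma therefore gives, for $0<\sigma<R$,
\begin{equation}
 \frac{|G_R'(p_\sigma)|}{|G_R(p_\sigma)|}\leq
 \frac{2(\alpha+C_1R)}{\pi}\,\frac{R^2+\sigma^2}{\sigma(R^2-\sigma^2)}.
\end{equation}
Here $G_R'=F'$. For each $\sigma$ up to a small fixed $\sigma_0$, use this inequality with $R=\sigma^{\beta/2}$. Since $\sigma^2/R^2\leq R$, we obtain
\begin{equation}
 |F'(p_\sigma)|\leq\frac{\beta+C\sigma^{\beta/2}}{\sigma}
 \bigl(|F(p_\sigma)|+C_1\eps\sigma^{-\beta/2}\bigr).
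\end{equation}
The locally Lipschitz function $x(\sigma)=\sigma^\beta|F(p_\sigma)|+\eps$ thus satisfies
\begin{equation}
 x'(\sigma)\geq-C\sigma^{\beta/2-1}x(\sigma)
\end{equation}
almost everywhere. The coefficient is integrable at zero, and $x(\sigma_0)\leq C\eps$ by~\eqref{eq:interior}. Integrating $(\log x)'$ from $\sigma$ to $\sigma_0$ yields
\begin{equation}\label{eq:decay}
 |F(p_\sigma)|\leq C\eps\sigma^{-\beta}.
\end{equation}
At $\sigma=B/2$, \eqref{eq:Fband} and~\eqref{eq:decay} give $\eps\geq\kappa B^\beta$. This proves~\eqref{eq:bandlaw}.

\emph{Step 3: The order bound.} Let $V$ have order at most $m$ and meet the requirement at $\omega_0$. Take $R=m^{-2}$ and $G=G_R$. We may assume that $\eps m^2$ is below a small constant, since otherwise the bound already holds. Then \eqref{eq:Fpoint} and~\eqref{eq:interior} give
\begin{equation}\label{eq:ends}
 |G(\jj\omega_0)|\geq\kappa,\qquad|G(p_{R/2})|\leq C\eps m^2.
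\end{equation}

The function $G$ is real rational, with at most $m+C$ zeros and at most $m+C$ poles. Factor it as $G=G_+G_-$, where $G_-$ collects the finite zeros and poles in $\Ima p\leq0$ and $G_-(\jj\omega_0)=1$. By conjugate symmetry, $G_+$ has degree at most $(m+C)/2$. The zeros and poles of $G_-$ are at distance at least $\omega_0$ from $\jj\omega_0$. Hence $|\log G_-|\leq CmR=C/m$ for $|p-\jj\omega_0|\leq R$.

Consider the closed disc with center $p_{R/4}$ and radius $R/4$. It lies in $\D_R\cup\{\jj\omega_0\}$, and both points in~\eqref{eq:ends} are on its boundary. By Lemma~\ref{lem:sector} and continuity, $G_+$ is finite and nonzero on this disc, with $|\arg G_+|<\alpha+C/m$. This angle is less than $\pi/2$ for large $m$. Lemma~\ref{lem:rational} gives
\begin{equation}
 \kappa\leq\Lambda(\alpha+C/m)^{(m+C)/2}\eps m^2\leq C\Lambda(\alpha)^{m/2}\eps m^2.
\end{equation}
Since $\Lambda(\alpha)^{1/2}=\cot(\Delta/4)$, this proves~\eqref{eq:orderlaw}.
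\end{IEEEproof}

For random forcing, the bandwidth bound does not depend on linearity of the control law.

\begin{corollary}[Nonlinear and adaptive control]\label{cor:nonlinear}
In the setting of Theorem~\ref{thm:main}, let $q$ be Gaussian white noise passed through a stable, strictly proper real rational filter $W$ with no zeros in $\Rea p\geq0$. Let any causal law produce a zero-mean, mean-square continuous input $u$ of finite variance that is jointly stationary with the noise. Suppose that the power spectrum of every nodal frequency deviation is at most $(1+\eps)^2$ times its baseline, where $\eps\geq0$. Suppose also that it is at most $\rho^2$ times its baseline for $i\in\T$ and $|\omega-\omega_0|\leq B$. Then $\eps\geq\Eb(B)$.
\end{corollary}

\begin{IEEEproof}
Project $u(t)$ onto the closed linear span of the noise. By stationarity and causality, the projection is the noise passed through a real filter $X\in H^2$. The remainder is uncorrelated with the noise, so it only adds to each spectrum. Thus $V=X/W$ satisfies $|S_i|\leq1+\eps$ and the band requirement. At node $c$, this gives $|V|\leq(2+\eps)|N_{sc}/N_{cc}|$, which is bounded on the axis. Smirnov's maximum principle, recalled in Appendix~\ref{app:interior}, shows that $V$ is admissible.
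\end{IEEEproof}

\section{Multiple Actuators and General Dynamics}\label{sec:multi}

Now let $a_i\not\equiv0$ and $b_i$ be arbitrary real rational transfer functions. The inputs may include reactive power, and the outputs may include voltages and line flows. Losses, governors, and converter controls are all allowed. Some hypothesis is then necessary, because an actuator that shares the input channel of the source can cancel it at no cost. Either of the following suffices.
\begin{itemize}
\item[(A)] Pareto improvement is \emph{strictly infeasible} at some $\omega_1>0$. That is, the $r_i(\jj\omega_1)$ are finite, and every $U\neq0$ has $\Rea(r_i(\jj\omega_1)U)>0$ for some $i$.
\item[(B)] The plant is~\eqref{eq:swing}, and every actuator is adjacent to $s$ in the reduced network. For every neighbor $l$ of $s$, the polynomial $N_{ls}$ has no root in $\Rea p>0$.
\end{itemize}

\begin{theorem}[General plants]\label{thm:multi}
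Let Assumption~\ref{as:feasible} hold at a regular frequency $\omega_0$, and let either $\T=\N$ or $k=1$. Suppose that (A) or (B) holds. Then the lower bound in~\eqref{eq:bandlaw} holds, as does the one in~\eqref{eq:orderlaw} when $\Delta>0$. Moreover,
\begin{equation}\label{eq:limits}
 \begin{aligned}
 \lim_{B\to0}\frac{\log\Eb(B)}{\log B}&=1-\frac\Delta\pi,\\
 \lim_{m\to\infty}\Eo(m)^{1/m}&=\tan\frac\Delta4.
 \end{aligned}
\end{equation}
If the infimum in Definition~\ref{def:spread} is attained, all conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

\begin{IEEEproof}
Appendix~\ref{app:interior} proves~\eqref{eq:interior} under (A) and under (B). Apart from that bound, the proof of the lower bounds in Theorem~\ref{thm:main} used $k=1$ only to obtain \eqref{eq:Fband} and~\eqref{eq:Fpoint}. It remains to verify these two inequalities when $\T=\N$.

The numbers $\lambda_i(\jj\omega_0)$ are positive, so \eqref{eq:Fpoint} follows from~\eqref{eq:Ref}. Next, $\lambda_i(p_{B/2})=\lambda_i(\jj\omega_0)+O(B)$, and $|f_i(p_{B/2})|\leq C\eps/B$ by~\eqref{eq:interior}. Therefore
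\[
 \Rea F(p_{B/2})\geq\sum_{i\in\J}\lambda_i(\jj\omega_0)\Rea f_i(p_{B/2})-C\eps.
\]
Now \eqref{eq:large} gives~\eqref{eq:Fband}, and the lower bounds follow.

Proposition~\ref{prop:upper} applies with every $\Delta'\in(\Delta,\pi)$. Letting $\Delta'$ decrease to $\Delta$ gives~\eqref{eq:limits}. If the infimum is attained, it applies with $\Delta'=\Delta$.
\end{IEEEproof}

For one actuator, (A) says that the largest angular gap is below $\pi$ at some frequency. The simulations in~\cite{wang2026} report this for all 18 source--actuator pairs tested in a 39-bus system. Condition (B) holds whenever the reduced network is a triangle, since each $N_{ls}$ is then a quadratic with positive coefficients. It therefore covers the 6-bus model of~\cite{wang2026} with both actuators in use.

\section{Case Study}\label{sec:case}

Consider two nodes with unit inertia, damping, and edge weight. One carries the source and the other the actuator. Then
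\begin{equation}
 r_c(p)=p^2+p+1,\qquad r_s(p)=1/r_c(p).
\end{equation}
Pareto improvement is feasible at every $\omega_0\in(0,1)$, and
\begin{equation}
 \Delta=2\arg(1-\omega_0^2+\jj\omega_0).
\end{equation}
Table~\ref{tab:rates} lists the resulting rates. Its last column is the factor by which $B$ must shrink to halve $B^\beta$. The three frequencies all pass the half-plane test, yet this factor ranges from about 2 to almost 200.

\begin{table}[!t]
\caption{Rates for the Two-Node Network}
\label{tab:rates}
\centering
\begin{tabular}{ccccc}
\hline
$\omega_0$ & $\Delta$ & $\beta$ & $\tan(\Delta/4)$ & $2^{1/\beta}$\\
\hline
$0.3$ & $36.5^\circ$ & $0.797$ & $0.161$ & $2.4$\\
$(\sqrt5-1)/2$ & $90^\circ$ & $0.5$ & $0.414$ & $4$\\
$0.9$ & $156.2^\circ$ & $0.132$ & $0.811$ & $187$\\
\hline
\end{tabular}
\end{table}

For comparison, take a controller with a single resonance, namely \eqref{eq:V} with $\Psi(\zeta)=U_0/(1+\zeta)$. Let $S_i^0=1+r_i^0U_0$. By~\eqref{eq:frozen}, as $\delta\to0$ the ratio $S_i$ traces the circle whose diameter joins $1$ and $S_i^0$. Hence
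\begin{equation}\label{eq:tuned}
 \lim_{\delta\to0}\sup_\omega|S_i(\jj\omega)|=\frac{|1+S_i^0|+|1-S_i^0|}{2}.
\end{equation}
This exceeds one unless $S_i^0$ is real.

At $\omega_0=(\sqrt5-1)/2$, the choice $U_0=-\omega_0$ gives $S_s^0=(1+\jj)/2$ and $|S_c^0|\approx0.73$. Both amplitudes fall by more than a quarter at $\omega_0$. However, \eqref{eq:tuned} equals $(\sqrt{10}+\sqrt2)/4\approx1.144$ at the source. An amplification of about $14\%$ thus remains as the resonance becomes arbitrarily narrow. The design~\eqref{eq:frac} with $\beta'=1/2$ has the same limiting attenuation at $\omega_0$, and its amplification is $O(\sqrt B)$.

\section{Discussion}\label{sec:discussion}
\subsection{Implications for Power Systems}
The phase spread can be computed from responses at one frequency, and it fixes both rates. It therefore offers a way to rank actuator locations that all pass the feasibility test. It also measures one benefit of coordination, since adding an actuator can never increase $\Delta$. When $\Delta$ is close to $\pi$, neither a narrower band nor a larger controller reduces the amplification quickly.

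The results also bear on filter design. Under the hypotheses of either theorem, with $\Delta>0$, narrowing a controller of fixed order cannot remove its side effects. Its response has to fall off gradually on both sides of the forcing frequency. The design~\eqref{eq:frac} decays like $|\omega-\omega_0|^{-\beta}$, which keeps its phase in the range that all nodes tolerate.

\subsection{Limitations and Future Work}
The laws are asymptotic, and their constants depend on the network and on the attenuation level. The constructions assume an exact small-signal model and use widely separated time scales. They establish rates and have not been tested in nonlinear simulation. Model uncertainty and actuator limits can only raise the least amplification, so the lower bounds remain valid in their presence. Corollary~\ref{cor:nonlinear} concerns stationary random forcing. It does not restrict the steady state of an adaptive controller that locks onto a pure sinusoid.

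Three questions remain open: whether the factor $m^{-2}$ in~\eqref{eq:orderlaw} can be removed, what the rate is when $B$ and $m$ are constrained together, and what happens for multi-actuator placements that satisfy neither (A) nor (B).

\section{Conclusion}\label{sec:conclusion}
This paper asked how much a causal controller must amplify oscillations in order to attenuate a forced oscillation at a frequency where all nodal amplitudes can be reduced. For a swing network with one actuator away from the source, the rates are set by the phase spread $\Delta$. The cost is of order $B^{1-\Delta/\pi}$ in the bandwidth. For $\Delta>0$, it decays with ratio $\tan(\Delta/4)$ in the controller order. Explicit filters attain both rates, and the same exponents govern several actuators and general rational dynamics under the conditions of Theorem~\ref{thm:multi}.

\appendices
\section{Proof of the Interior Bound}\label{app:interior}
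We use three classical facts about functions analytic in the right half-plane~\cite{garnett2007}.

First, consider the product of an $H^2$ or $H^\infty$ function and a rational function without poles in $\Rea p>0$. If the product is bounded on the imaginary axis, it obeys the same bound inside. This is Smirnov's maximum principle.

Second, let $\Rea P\geq0$, with $P$ real on the positive axis. The Harnack and Schwarz--Pick inequalities give, for $\sigma\geq1$,
\begin{equation}\label{eq:harnack}
 \frac{P(1)}\sigma\leq P(\sigma)\leq\sigma P(1),\quad
 |P(p)|\leq\frac{|1+p|^2}{\Rea p}P(1).
\end{equation}
They also give $P(1)\leq C\Rea P(p_1)$ for each fixed interior point $p_1$.

Third, a function $f\in H^1$ has zero integral along the imaginary axis, and
\begin{equation}\label{eq:schwarz}
 f(p)=\frac1\pi\int_{-\infty}^\infty\frac{\Rea f(\jj\omega)}{p-\jj\omega}\,d\omega.
\end{equation}

\subsection{One Actuator in a Swing Network}
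Suppose that $r_i$ has no poles in $\Rea p>0$. Then $|S_i|\leq1+\eps$ there, by the first fact. So $P_i=f_i+\eps$ has nonnegative real part and satisfies~\eqref{eq:harnack}. This always applies to $i=s$, because $r_s=N_{sc}/N_{ss}$. Since $r_s^0\neq0$, the bound~\eqref{eq:interior} follows from~\eqref{eq:harnack} once we show that $P_s(1)\leq C\eps$.

\emph{Case 1.} Suppose that $N_{sc}(p_1)=0$ with $\Rea p_1>0$. Then $P_s(p_1)=\eps$, and so $P_s(1)\leq C\eps$.

\emph{Case 2.} Otherwise $r_c=N_{cc}/N_{sc}$ has no poles in $\Rea p>0$. With $\mathcal L=\{c\}$ and $\pi_c=N_{sc}^2/(N_{ss}N_{cc})$, we have
\begin{equation}\label{eq:relation}
 f_s=\sum_{l\in\mathcal L}\pi_lf_l,\qquad
 0<\pi_l(\sigma)\leq C\sigma^{-4}\quad(\sigma\geq1),
\end{equation}
and each $P_l$, $l\in\mathcal L$, satisfies~\eqref{eq:harnack}. The bounds on $\pi_c$ follow from the degrees and root locations of the cofactors. Evaluating~\eqref{eq:relation} at $1$ gives
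\begin{equation}\label{eq:Pl}
 P_l(1)\leq C(P_s(1)+\eps),\qquad l\in\mathcal L.
\end{equation}
Evaluating it at $\sigma\geq1$ and using \eqref{eq:harnack} and~\eqref{eq:Pl} gives
\begin{equation}
 \frac{P_s(1)}\sigma\leq P_s(\sigma)\leq\eps+C\sigma^{-3}(P_s(1)+\eps),
\end{equation}
with $C$ independent of $\sigma$. Fix $\sigma$ with $C\sigma^{-2}\leq1/2$. Then $P_s(1)\leq C\eps$, which proves Lemma~\ref{lem:interior}.

\subsection{Condition (B)}
Let $\mathcal L$ be the set of neighbors of $s$. No actuator acts at $s$, so row $s$ of the network equation gives $Q_{ss}a_sf_s=\sum_{l\in\mathcal L}w_{sl}a_lf_l$. This is~\eqref{eq:relation} with
\[
 \pi_l=\frac{w_{sl}N_{ls}}{Q_{ss}N_{ss}}.
\]
This function has relative degree four, and it is positive for $\sigma\geq1$ by (B). The rows $r_s$ and $r_l$ have denominators $N_{ss}$ and $N_{ls}$, so they have no poles in $\Rea p>0$. The argument of Case 2, including~\eqref{eq:Pl}, gives $P_l(1)\leq C\eps$. Hence $|f_l|\leq C\eps/\Rea p$ near $\jj\omega_0$ for every $l\in\mathcal L$.

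By (B), $\K\subseteq\mathcal L$. The rows $r_l$, $l\in\K$, form the matrix $\diag(a_l)^{-1}H_{\K\K}$. It is invertible at $\jj\omega_0$, because $\Ima H_{\K\K}\prec0$ there. This proves~\eqref{eq:interior}.

\subsection{Condition (A)}
Assumption~\ref{as:feasible} implies $\omega_1\neq\omega_0$. By compactness, there is an interval $I=[\omega_1-\delta_1,\omega_1+\delta_1]$, not containing $\omega_0$, on which the $r_i$ are bounded and $\max_i\Rea(r_iU)\geq\kappa|U|$ for all $U$. By~\eqref{eq:Ref}, $|V|\leq C\eps$ on $I$, and so $|f_i|\leq C\eps$ on $I$.

Let $\Gamma(\xi)=\xi-\sqrt{\xi^2-1}$, with the branch that is analytic off $[-1,1]$ and vanishes at infinity. It is bounded, nonzero, and $O(1/|\xi|)$. It is real for real $\xi$ outside $[-1,1]$. With $d$ the least common denominator of the $r_i$, define
\begin{equation}
 \varphi(p)=d(p)d(-p)\,\Gamma\Bigl(\frac{-\jj p-\omega_1}{\delta_1}\Bigr)^{2\nu}.
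\end{equation}
For a large integer $\nu$, both $\varphi$ and $\varphi r_i$ are analytic and $O((1+|p|)^{-2})$ in $\Rea p>0$. Thus $\varphi f_i\in H^1$.

Outside $I$, we have $\varphi(\jj\omega)\geq0$ and $\Rea f_i\geq-\eps$. Inside $I$, we have $|\varphi f_i|\leq C\eps$. Hence $\Rea(\varphi f_i)\geq-C\eps/(1+\omega^2)$ on the whole axis. The integral of $\Rea(\varphi f_i)$ vanishes, so
\[
 \int_{-\infty}^\infty|\Rea(\varphi f_i)|\,d\omega\leq C\eps.
\]
Now \eqref{eq:schwarz} gives $|\varphi f_i|\leq C\eps/\Rea p$. Since $\varphi(\jj\omega_0)\neq0$, the same bound holds for $f_i$ near $\jj\omega_0$. By (A), the rows $r_i$ have rank $k$ at $\jj\omega_1$. By regularity, they have rank $k$ at $\jj\omega_0$. This proves~\eqref{eq:interior}.

\section{Proof of the Sector Constraint}\label{app:sector}
\subsection{The Local Minimum Principle}
Write $\Rea f$ as the Poisson integral of its boundary values on $\D_{2R}$. The diameter contributes at least $-\eta$. Let $z=p-\jj\omega_0$ with $p\in\D_R$, and let $\zeta=2Re^{\jj t}$ with $|t|<\pi/2$. By reflection of the Poisson kernel of the disc, harmonic measure on the arc has density
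\begin{equation}
 \frac{4R^2-|z|^2}{2\pi}\,
 \frac{4\Rea\zeta\,\Rea z}{|\zeta-z|^2|\bar\zeta+z|^2}\leq\frac{8\Rea\zeta}{\pi R}
\end{equation}
with respect to $t$. On the arc, $|f|\leq\eta/\Rea\zeta$, so the arc contributes at least $-8\eta/R$. This proves Lemma~\ref{lem:minimum}.

\subsection{A Linear Relation Between the Nodes}
By Definition~\ref{def:spread}, the complex subspace $\{(r_i^0U)_{i\in\N}:U\in\C^k\}$ does not meet the nonempty open convex cone
\[
 \{x\in\C^{\N}:x_i\neq0,\ |\arg x_i|<\Delta/2\text{ for all }i\}.
\]
Hence some nonzero functional $\Rea\sum_i\mu_i^0x_i$ vanishes on the subspace and is nonnegative on the cone. Let $\J=\{i:\mu_i^0\neq0\}$. Then
\begin{equation}
 \sum_{i\in\J}\mu_i^0r_i^0=0,\qquad|\arg\mu_i^0|\leq\frac{\pi-\Delta}2=\alpha.
\end{equation}

We extend this relation to nearby frequencies. Choose $\J_0\subseteq\J$ such that the rows $r_i^0$, $i\in\J_0$, are a basis for the span of those indexed by $\J$. By regularity and Cramer's rule, each remaining row is $r_l=\sum_{i\in\J_0}\gamma_{li}r_i$, where the $\gamma_{li}$ are real rational and finite at $\jj\omega_0$. For $l\in\J\setminus\J_0$, let $\mu_l(p)$ be the real polynomial of degree at most one with $\mu_l(\jj\omega_0)=\mu_l^0$. For $i\in\J_0$, set $\mu_i=-\sum_l\mu_l\gamma_{li}$. Then $\sum_{\J}\mu_ir_i\equiv0$. Independence of the basis gives $\mu_i(\jj\omega_0)=\mu_i^0$ for every $i\in\J$.

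Define $\lambda_i(p)=(\mu_i(p)+\mu_i(-p))/2$. On the imaginary axis, $\lambda_i=\Rea\mu_i$. In particular, $\lambda_i(\jj\omega_0)>0$, because $\alpha<\pi/2$.

\subsection{From the Relation to the Sector}
There is $C_0$ such that, for small $R$ and $|\omega-\omega_0|\leq3R$,
\[
 |\arg\mu_i(\jj\omega)|\leq\vartheta:=\alpha+C_0R<\pi/2.
\]
On the axis, $\sum_{\J}\mu_if_i=0$ gives $\sum_{\J}(\Ima\mu_i)f_i=\jj F$. Therefore
\begin{equation}
 (\sin\vartheta\pm\jj\cos\vartheta)F=\sum_{i\in\J}|\mu_i|\sin(\vartheta\pm\arg\mu_i)f_i.
\end{equation}
The coefficients on the right are bounded and nonnegative. By~\eqref{eq:Ref}, the left side has real part at least $-C\eps$ on the diameter of $\D_{3R}$. By~\eqref{eq:interior} and Lemma~\ref{lem:minimum}, its real part is at least $-C\eps/R$ in $\D_R$.

Since $\sin\vartheta\geq\sin\alpha>0$, a large $C_1\geq C_0$ gives
\[
 \Rea[(\sin\vartheta\pm\jj\cos\vartheta)G_R]>0\quad\text{in }\D_R
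\]
for both signs. These two inequalities say that $G_R\neq0$ and $|\arg G_R|<\vartheta$. This proves Lemma~\ref{lem:sector}.

\section{Proof of the Rational Sector Inequality}\label{app:rational}
A M\"obius transformation preserves degree. We may therefore take the disc to be the closed right half-plane together with infinity, and take $p_1=0$ and $p_2=\infty$. We may also assume that $G$ has degree exactly $\nu\geq1$. Then $G=X/Y$, where both polynomials have degree $\nu$ and all their roots in the open left half-plane.

Write $X^\#(p)=\overline{X(-\bar p)}$, and likewise for $Y$. Let $v=e^{\jj(\pi/2-\vartheta)}$. For $\lambda\in\C\setminus(-\infty,0]$, define the polynomial
\begin{equation}\label{eq:pencil}
 T_\lambda=(v+\lambda\bar v)XY^\#+(\bar v+\lambda v)X^\#Y.
\end{equation}
On the imaginary axis,
\begin{equation}
 T_\lambda=2|Y|^2\bigl[\Rea(vG)+\lambda\Rea(\bar vG)\bigr].
\end{equation}
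Both real parts are positive on the axis and at infinity. So $T_\lambda$ has degree exactly $2\nu$ and no roots on the axis. Its number of left-half-plane roots is therefore independent of $\lambda$.

At $\lambda=e^{2\jj\vartheta}$, the second coefficient in~\eqref{eq:pencil} vanishes, and the left-half-plane roots are those of $X$. At $\lambda=e^{-2\jj\vartheta}$, the first coefficient vanishes, and they are those of $Y$. Thus there are always $\nu$ such roots. Denote them by $z_l(\lambda)$, and for $\Rea w>0$ define
\begin{equation}
 \Pi(w)=\exp\Bigl(\frac1\nu\sum_{l=1}^\nu\log\bigl(-z_l(w^2)\bigr)\Bigr),
\end{equation}
using the principal logarithm. The sum is analytic in $w$, even where roots coincide. Indeed, it equals $(2\pi\jj)^{-1}\oint\log(-p)\,T_\lambda'(p)/T_\lambda(p)\,dp$ with $\lambda=w^2$, over a contour in the left half-plane that encloses these roots.

Each $-z_l$ has positive real part, so $\Pi$ maps the right half-plane into itself. The Schwarz--Pick lemma gives $|\Pi'/\Pi|\leq1/\Rea w$. Integrating along the unit circle yields
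\begin{equation}
 \log\frac{|\Pi(e^{\jj\vartheta})|}{|\Pi(e^{-\jj\vartheta})|}
 \leq\int_{-\vartheta}^{\vartheta}\frac{dt}{\cos t}=\log\Lambda(\vartheta).
\end{equation}
The $\nu$th power of the ratio on the left is the product of the moduli of the roots of $X$, divided by the same product for $Y$. That quotient is $|G(0)/G(\infty)|$, which proves Lemma~\ref{lem:rational}.

\end{document}
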